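\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{A combinatorial characterization of nearly convex neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
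\maketitle

\begin{abstract}
Which firing patterns can come from place cells whose receptive fields are convex up to a small error? Call an open set $\eps$-convex if any two of its points are joined inside the set by a path, depending continuously on the points, whose velocity is constant up to relative error $\eps$. Call a neural code \emph{nearly convex} if, for every $\eps>0$, it is realized by polyhedral open sets all of whose intersections are $\eps$-convex, with the dimension and the number of hyperplanes bounded independently of $\eps$. We prove that a code is nearly convex if and only if it has a \emph{splitting system}, a finite and purely combinatorial structure. Every convex code is nearly convex, as is every code of closed convex polytopes and every code below an oriented matroid, representable or not. For tree-like codes, which include the 3-sparse codes with no local obstructions and the minimal codes satisfying the tree criterion, we show that near convexity has exactly one obstruction, which is read from the maximal codewords. For these codes the polyhedral restriction can be dropped. It follows that a code on at most five neurons is nearly convex if and only if it has no local obstructions. We give a code on 45 neurons for which this equivalence fails.
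\end{abstract}

\noindent{\bf Keywords:} neural code, place cell, approximate convexity, tree criterion, oriented matroid

\smallskip
\noindent{\bf MSC codes:} 52A01, 52A30, 52C40, 92C20

\section{Introduction}

A place cell fires when an animal is in a particular region, its receptive field, and experiments show these regions to be approximately convex. The theory of convex neural codes idealizes this observation. It asks which collections of firing patterns arise from open sets that are exactly convex.

The first necessary condition was topological: a convex code has no \emph{local obstructions} \cite{no-go,what-makes}. This condition is sufficient on up to four neurons \cite{what-makes}, and it characterizes the codes of good covers \cite{CFS}. Lienkaemper, Shiu, and Woodstock \cite{LSW} found a non-convex code on five neurons with no local obstructions, and asked for a new obstruction whose absence is equivalent to convexity. Many obstructions have been found since, based on collapsibility \cite{CFS,JN}, sunflowers \cite{sunflowers}, wheels \cite{wheels}, and order-forcing \cite{order}, and the five-neuron codes have been classified \cite{GP}. However, Kunin, Lienkaemper, and Rosen \cite{KLR} showed that deciding convexity is at least as hard as deciding whether an oriented matroid is representable. Any complete answer must therefore encode the solvability of polynomial inequalities.

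These results concern exact convexity, which real receptive fields do not have. We study the codes that can be realized with arbitrarily small non-convexity by polyhedral sets of bounded dimension and complexity, and call them \emph{nearly convex} (Definition~\ref{def:nearly}). Non-convexity is measured at all scales and for all intersections of receptive fields, so local obstructions still apply. Three questions arise.

\begin{question}\label{q:1}
Is there a combinatorial description of the nearly convex codes?
\end{question}
\begin{question}\label{q:2}
Do the obstructions of \cite{LSW} and \cite{KLR} survive a small loss of convexity?
\end{question}
\begin{question}\label{q:3}
Is every code with no local obstructions nearly convex? If not, what else can go wrong?
\end{question}

Our main result answers Question~\ref{q:1} for all codes: a code is nearly convex if and only if it has a \emph{splitting system} (Theorem~\ref{thm:main}). This is a finite set labeled by codewords, with a family of subsets that can be cut in two repeatedly. No real numbers appear in its definition. We do not bound the size of a splitting system, so the theorem gives finite certificates and not a decision procedure.

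The answer to Question~\ref{q:2} is ``no''. The counterexample of \cite{LSW} is nearly convex, already in the plane (Example~\ref{ex:LSW}). More generally, near convexity is shared by three families: convex codes, codes of closed convex polytopes, and codes below arbitrary oriented matroids (Theorem~\ref{thm:families}). The first case needs proof, because a convex realization need not be polyhedral. It gives an approximate answer to the question of whether every convex code can be realized by polytopes \cite{KLR}, which Bukh and Jeffs settled in the plane \cite{BJ}.

For Question~\ref{q:3}, we consider \emph{tree-like} codes, a class modeled on the tree criterion of \cite{LSW}. For these codes we find the complete obstruction. It is a set of maximal codewords, called a \emph{snarl}, that cannot be covered by two proper subsets closed under a betweenness relation (Theorem~\ref{thm:tree}). This is a finite test, and here the result also holds for non-polyhedral open sets in any bounded dimension. We deduce that the answer to the first part of Question~\ref{q:3} is ``yes'' on up to five neurons (Corollary~\ref{cor:five}) and ``no'' in general (Theorem~\ref{thm:snarl}).

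The closest earlier results are the following. Jeffs and Novik \cite[Theorem 5.1]{JN} cut a convex cover by a separating hyperplane to obtain a recursive necessary condition on its nerve. Splitting systems develop that idea into a condition that is also sufficient for near convexity. Kunin, Lienkaemper, and Rosen \cite{KLR} characterized the codes of open convex polytopes as those below \emph{representable} oriented matroids, a condition that is not combinatorial. Our realizations consist of cylindrical cells, a standard tool in real algebraic geometry \cite{vdD}. Cells with Lipschitz walls were used by Kurdyka \cite{Kurdyka} to produce short paths, and sets with connected coordinate slices were studied in \cite{BGV}. Flattening such cells is a higher-dimensional version of drawing pseudolines as a wiring diagram \cite{Goodman}.

\section{Background}\label{sec:background}

In this section we recall the standard notions and then define near convexity.

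\subsection{Neural codes}

A \emph{code} on $n$ neurons is a set $\CC\subseteq 2^{[n]}$ of \emph{codewords}. We always assume that $\emptyset\in\CC$. Given bounded open sets $U_1,\dots,U_n\subseteq\R^d$, write
\[
c(x):=\{i\mid x\in U_i\},\qquad U_\sigma:=\bigcap_{i\in\sigma}U_i\quad(\emptyset\ne\sigma\subseteq[n]).
\]
The sets are a \emph{realization} of $\CC$ if $\CC=\{c(x)\mid x\in\R^d\}$. A code is \emph{convex} if it has a realization by convex sets. Boundedness is no restriction here, as one can intersect with a large ball. The simplicial complex $\Delta(\CC)$ consists of all subsets of codewords. A code is \emph{3-sparse} if its codewords have at most three elements.

\subsection{Local obstructions and the tree criterion}

A \emph{missing intersection} of $\CC$ is a nonempty intersection of maximal codewords that is not in $\CC$. By \cite{what-makes}, $\CC$ has \emph{no local obstructions} exactly when the link in $\Delta(\CC)$ of every missing intersection is contractible. This holds whenever $\CC$ has a realization in which all nonempty $U_\sigma$ are contractible \cite{no-go}. The smallest code with complex $\Delta$ and no local obstructions is the \emph{minimal code} $\CC_{\min}(\Delta)$. Its nonempty codewords are all intersections of one or more facets.

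Following \cite[Definition 5.4]{LSW}, $\CC$ \emph{satisfies the tree criterion} if, for each missing intersection $\sigma$, the nerve of the sets $F\setminus\sigma$ is a tree, where $F$ runs over the maximal codewords containing $\sigma$.

\subsection{Nearly convex codes}

\begin{definition}\label{def:eps}
A set $U\subseteq\R^d$ is \emph{$\eps$-convex} if there is a continuous map $\gamma:U\times U\times[0,1]\to U$ such that $\gamma(x,y,0)=x$, $\gamma(x,y,1)=y$, and
\[
s\mapsto\gamma(x,y,s)-s(y-x)\quad\text{is $\eps|y-x|$-Lipschitz}
\]
for all $x,y\in U$. A realization is \emph{$\eps$-convex} if every $U_\sigma$ is.
\end{definition}

Thus an animal can travel between any two points of $U$ at an almost constant heading without leaving $U$. The $0$-convex sets are the convex sets. Like Michael's paraconvexity \cite{Michael}, the notion is invariant under dilation. A nonempty $\eps$-convex set is contractible, so a code with an $\eps$-convex realization has no local obstructions.

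The \emph{cells} of a hyperplane arrangement are its relatively open faces, of all dimensions. A realization is \emph{polyhedral of complexity at most $N$} if there is an arrangement of at most $N$ hyperplanes such that each $U_i$ is a union of cells.

\begin{definition}\label{def:nearly}
A code is \emph{nearly convex} if there are $d$ and $N$ such that, for every $\eps>0$, it has an $\eps$-convex polyhedral realization in $\R^d$ of complexity at most $N$.
\end{definition}

Our examples of $\eps$-convex sets are open cylindrical cells, which we call towers. The only \emph{tower} in $\R^0$ is $\R^0$ itself. A \emph{tower} in $\R^k$ is a set
\begin{equation}\label{eq:tower}
\{(x,t)\mid x\in V,\ \varphi(x)<t<\psi(x)\},
\end{equation}
where $V$ is a tower in $\R^{k-1}$ and $\varphi<\psi$ are continuous functions on $V$. A tower is \emph{Lipschitz} if the functions used at every level are Lipschitz. A \emph{tower realization} is a polyhedral realization in which every nonempty $U_\sigma$ is a tower.

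\begin{lemma}\label{lem:flatten}
Given finitely many Lipschitz towers in $\R^k$ and $\eps>0$, some rescaling of the coordinate axes makes all of them $\eps$-convex.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Rescale the first $k-1$ axes so that all bases $V$ are $(\eps/2)$-convex. The functions $\varphi,\psi$ are then $L$-Lipschitz for some $L$. Multiply the last coordinate by $\delta>0$.

Two points of a rescaled tower have the form $\bigl(x_j,\ \delta[(1-\mu_j)\varphi(x_j)+\mu_j\psi(x_j)]\bigr)$ for $j=0,1$, with $\mu_j\in(0,1)$. Let $x(s)$ be the chosen path from $x_0$ to $x_1$ in $V$. Its speed is at most $\ell:=(1+\eps/2)|x_1-x_0|$. Put $\mu(s):=(1-s)\mu_0+s\mu_1$ and
\[
t(s):=\delta\bigl[(1-\mu(s))\,\varphi(x(s))+\mu(s)\,\psi(x(s))\bigr].
\]
The path $(x(s),t(s))$ lies in the tower and depends continuously on its endpoints. Almost everywhere, $t'(s)$ is within $3\delta L\ell$ of the constant $\delta(\mu_1-\mu_0)(\psi-\varphi)(x_0)$. Hence it is within $6\delta L\ell$ of its mean value $t(1)-t(0)$. It suffices to choose $\delta$ with $6\delta L(1+\eps/2)\le\eps/2$.
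\end{proof}

\begin{example}\label{ex:LSW}
The code $\{\mathbf{2345},\mathbf{123},\mathbf{134},\mathbf{145},13,14,23,34,45,3,4,\emptyset\}$ is not convex \cite[Theorem 3.1]{LSW}. With $\psi(x):=\max(1,2|x|-1)$, it is realized by
\begin{gather*}
U_1=(-3,3)\times(2,3),\qquad U_3=(-3,1)\times(0,5),\qquad U_4=(-1,3)\times(0,5),\\
U_2=\{(x,y)\in U_3\mid y<\psi(x)\},\qquad U_5=\{(x,y)\in U_4\mid y<\psi(x)\}.
\end{gather*}
\begin{center}
\begin{tikzpicture}[xscale=1.5,yscale=.6]
\fill[gray!25] (-3,2) rectangle (3,3);
\draw (-3,0) rectangle (3,5);
\draw (-1,0)--(-1,5) (1,0)--(1,5) (-3,2)--(3,2) (-3,3)--(3,3);
\draw (-3,5)--(-1,1)--(1,1)--(3,5);
\node at (0,.5) {$2345$}; \node at (0,1.5) {$34$};
\node at (0,2.5) {$134$}; \node at (0,4) {$34$};
\node at (-2.2,1) {$23$}; \node at (2.2,1) {$45$};
\node at (-2.45,2.5) {$123$}; \node at (2.45,2.5) {$145$};
\node at (-1.35,2.5) {$13$}; \node at (1.35,2.5) {$14$};
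\node at (-1.7,4) {$3$}; \node at (1.7,4) {$4$};
\end{tikzpicture}
\end{center}
Each $U_\sigma$ is either convex or equal to one of the Lipschitz towers $U_2$ and $U_5$. By Lemma~\ref{lem:flatten}, the code is nearly convex.
\end{example}

\section{Splitting systems characterize nearly convex codes}\label{sec:main}

The following definition records what happens when a realization is cut repeatedly by hyperplanes.

\begin{definition}\label{def:system}
Let $P$ be a finite set with a labeling $\lambda:P\to\CC$ whose image contains every maximal codeword. Let $\KK$ be a family of subsets of $P$ that contains $\emptyset$ and $P$ and is closed under intersection.
\begin{enumerate}
\item A member $S\in\KK$ is \emph{dominated} if one of the labels occurring in $S$ contains all the others.
\item A \emph{splitting} of $S$ is a pair $A,B\in\KK$ of proper subsets of $S$, with $A\cup B=S$, that has the \emph{crossing property}: if $a\in A$, $b\in B$, and $\lambda(a)\cap\lambda(b)\neq\emptyset$, then every $K\in\KK$ containing $a$ and $b$ contains some $p\in A\cap B$ with $\lambda(p)\supseteq\lambda(a)\cap\lambda(b)$.
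\end{enumerate}
We call $(P,\lambda,\KK)$ a \emph{splitting system} for $\CC$ if every nonempty member of $\KK$ is dominated or has a splitting.
\end{definition}

\begin{example}
For $\{\mathbf{123},\mathbf{134},\mathbf{145},13,14,\emptyset\}$, let $P$ be a path with labels $123$, $13$, $134$, $14$, $145$ in this order, and let $\KK$ consist of its subpaths and $\emptyset$. A subpath with one or two vertices is dominated, and a longer one splits at any interior vertex.

The code $\{\mathbf{12},\mathbf{13},\emptyset\}$ has no splitting system. A minimal member containing both labels would split into a set labeled $12$ and a set labeled $13$. These sets are disjoint, so the crossing property fails.
\end{example}

\begin{theorem}[Characterization of nearly convex codes]\label{thm:main}
There are constants $c_d>0$ such that, for every code $\CC$, the following are equivalent:
\begin{enumerate}[(1)]
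\item $\CC$ is nearly convex.
\item For some $d,N\geq 1$ and some $\eps\le c_dN^{-2^d}$, $\CC$ has an $\eps$-convex polyhedral realization in $\R^d$ of complexity at most $N$.
\item $\CC$ has a tower realization.
\item $\CC$ has a splitting system.
\end{enumerate}
When these hold, $\eps$-convex realizations for all $\eps>0$ can be obtained from a single realization by rescaling the axes.
\end{theorem}

The implication (1)$\Rightarrow$(2) is immediate. The next three subsections prove (4)$\Rightarrow$(1), (2)$\Rightarrow$(3), and (3)$\Rightarrow$(4).

\subsection{From splitting systems to realizations}

Rescaling does not change the complexity of a realization. So, by Lemma~\ref{lem:flatten}, the following proposition gives (4)$\Rightarrow$(1) and the last sentence of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:build}
A code with a splitting system has a polyhedral realization in which every nonempty $U_\sigma$ is a Lipschitz tower.
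\end{proposition}

\begin{proof}
We begin with all elements of $P$ superimposed and pull them apart, using one new coordinate for each splitting.

Consider functions $u_p:\R^k\to[0,\infty)$, for $p\in P$, each built from finitely many affine functions by taking maxima and minima. For $x\in\R^k$ and $r\ge0$, define the \emph{level set} $S(x,r):=\{p\mid u_p(x)>r\}$. For $\sigma\neq\emptyset$, put
\[
V_\sigma:=\{x\mid \lambda(p)\supseteq\sigma\text{ for some }p\in S(x,0)\}.
\]
This set is empty if $\sigma\notin\Delta(\CC)$. Call the family $(u_p)$ \emph{admissible} if
\begin{enumerate}[(a)]
\item every level set belongs to $\KK$, and
\item $V_\sigma$ is a Lipschitz tower for every nonempty $\sigma\in\Delta(\CC)$.
\end{enumerate}
The family $u_p(x)=\max(0,1-|x|)$ on $\R$ is admissible. Call a level set \emph{bad} if it is nonempty and not dominated.

\smallskip
\emph{Step 1: removing a bad level set.}
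Let $(u_p)$ be admissible, let $S$ be a bad level set of maximum size, and let $A,B$ be a splitting of $S$. Put $w:=\max_{q\notin S}u_q$, with $w=0$ if $S=P$. Define
\[
\alpha_p:=\begin{cases}\min(u_p,w)&\text{if }p\in B\setminus A,\\ u_p&\text{otherwise,}\end{cases}
\qquad
\beta_p:=\begin{cases}\min(u_p,w)&\text{if }p\in A\setminus B,\\ u_p&\text{otherwise,}\end{cases}
\]
and define new functions on $\R^{k+1}$ by
\[
u_p'(x,t):=\max\bigl(0,\ \min(\alpha_p(x)+t,\ \beta_p(x)-t)\bigr).
\]

We compute the new level set at $(x,t)$ and $r$. By symmetry, assume $t\ge0$. It is obtained from $S(x,r+t)$ by deleting $A\setminus B$ if $w(x)\le r+t$, and deleting $B\setminus A$ as well if $w(x)\le r-t$. If $w(x)>r+t$, it is an old level set and contains an element outside $S$. If $w(x)\le r+t$, then $S(x,r+t)\subseteq S$, so the new level set is the intersection of $S(x,r+t)$ with $B$ or with $A\cap B$. This proves (a). It also shows that
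\begin{equation}\label{eq:progress}
\text{every new level set is an old one other than $S$, or a proper subset of $S$.}
\end{equation}

For (b), note that $u_p'(x,t)>0$ exactly when $t$ lies in the interval $I_p(x):=(-\alpha_p(x),\beta_p(x))$. This interval is nonempty exactly when $u_p(x)>0$. Fix a nonempty $\sigma\in\Delta(\CC)$, and let $\alpha_\sigma$ and $\beta_\sigma$ be the maxima of $\alpha_p$ and $\beta_p$ over all $p$ with $\lambda(p)\supseteq\sigma$. We claim that
\[
\bigcup_{\lambda(p)\supseteq\sigma}I_p(x)=(-\alpha_\sigma(x),\beta_\sigma(x)).
\]
Since all $\alpha_p$ and $\beta_p$ are nonnegative, only the point $0$ is in question. So suppose that $\alpha_a(x)>0$ and $\beta_b(x)>0$, where $\lambda(a)$ and $\lambda(b)$ contain $\sigma$. If $w(x)>0$, then also $\beta_a(x)>0$, so $0\in I_a(x)$. If $w(x)=0$, then $a,b\in S(x,0)\subseteq S$, and the definitions force $a\in A$ and $b\in B$. The crossing property with $K=S(x,0)$ gives $p\in A\cap B$ with $\lambda(p)\supseteq\sigma$ and $u_p(x)>0$. Then $0\in I_p(x)$, which proves the claim. The new set $V_\sigma'$ is therefore the region over $V_\sigma$ between the Lipschitz functions $-\alpha_\sigma<\beta_\sigma$. So $(u_p')$ is admissible.

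\smallskip
\emph{Step 2: realizing a subcode.}
By \eqref{eq:progress}, Step 1 reduces the number of bad level sets of size $|S|$ and creates no larger ones. After finitely many repetitions there are no bad level sets. Put $U_i:=V_{\{i\}}$. Then $c(x)$ is the union of the labels in $S(x,0)$, so it is empty or equal to one of these labels. Hence $c(x)\in\CC$ for all $x$, and $U_\sigma=V_\sigma$ for all $\sigma\ne\emptyset$.

\smallskip
\emph{Step 3: adding the remaining codewords.}
This step is analogous to the monotonicity theorem of \cite{CGIK}. Choose pairwise disjoint open cubes $D_\tau\subseteq U_\tau$, one for each nonempty $\tau\in\CC$. Let $f_\tau\geq0$ be a continuous piecewise affine function that is positive exactly on $D_\tau$. Put
\[
\widehat U_i:=\Bigl\{(x,t)\ \Bigm|\ x\in U_i,\ 0<t<1+\sum_{\tau\ni i}f_\tau(x)\Bigr\}.
\]
The codeword at $(x,t)$ is $c(x)$ if $0<t<1$, is $\tau$ if $1\le t<1+f_\tau(x)$, and is empty otherwise. So these bounded polyhedral open sets realize $\CC$. Finally, $\widehat U_\sigma$ is the region over $U_\sigma$ between $0$ and $1+\sum_{\tau\supseteq\sigma}f_\tau$, which is a Lipschitz tower when it is nonempty.
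\end{proof}

\subsection{From $\eps$-convex realizations to towers}

We show that a polyhedral set which is close enough to convex is a tower in suitable coordinates.

\begin{lemma}\label{lem:project}
Let $a_1,\dots,a_N$ be distinct $L$-Lipschitz affine functions on $\R^{k-1}$. Let $U\subseteq\R^k$ be a nonempty, bounded, open, $\eps$-convex union of cells of the arrangement formed by their graphs, where $\eps(1+L)\le1/2$. Then $U$ has the form \eqref{eq:tower}, where $\varphi<\psi$ are continuous and $V$ is an open, $2(1+L)\eps$-convex union of cells of the arrangement of hyperplanes $\{a_i=a_j\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: $U$ is the interior of $\overline U$.}
The interior $W$ of $\overline U$ is a union of cells. Suppose $W\ne U$. Let $E$ be a cell of maximum dimension in $W\setminus U$, and let $z\in E$. We have $\dim E<k$, since $U$ is dense in $W$. A small ball $B\subseteq W$ about $z$ meets only $E$ and cells of larger dimension, so $U\cap B=B\setminus\aff E$. Take a much smaller sphere about $z$ in the normal space of $E$. It is not null-homotopic in $\R^k\setminus\aff E$. But the paths of Definition~\ref{def:eps} have length at most $2|y-x|$, so they contract the sphere within $U\cap B$. This is a contradiction.

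\smallskip
\emph{Step 2: vertical lines meet $U$ in intervals.}
Suppose that $p,z,q$ lie on a vertical line in increasing order, with $p,q\in U$ and $z\notin U$. By Step 1, after translating the three points slightly, we may assume that $z\notin\overline U$ and that the line meets the $N$ graphs at distinct points. Let $p'$ be the highest point of $\overline U$ on the line below $z$. It lies in $\partial U$, and so on exactly one graph, say $t=a(x)$. Near $p'$ there are three cells. The upper one misses $U$, hence so does the middle one, and so the lower one lies in $U$.

Let $p''\in U$ be the point at a small distance $\eta$ below $p'$, and put $D:=|q-p''|$. Along the chosen path from $p''$ to $q$, the function $t-a(x)$ starts at $-\eta$ and increases at rate at least $D-\eps D-L\eps D\ge D/2$. The speed of the path is at most $2D$. So the path meets the graph of $a$ within distance $4\eta$ of $p''$. For small $\eta$ that point is in the middle cell, a contradiction.

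\smallskip
\emph{Step 3: continuity.}
Let $V$ be the projection of $U$, and let $(\varphi(x),\psi(x))$ be the fiber over $x\in V$. The set $V$ is open. Over a cell of the arrangement $\{a_i=a_j\}$, all vertical lines meet the same cells, so $V$ is a union of cells. Since $\partial U$ lies in the union of the graphs, each of $\varphi(x)$ and $\psi(x)$ equals some $a_i(x)$.

As $U$ is open, $\psi$ is lower semicontinuous. If $x_m\to x\in V$ and $\psi(x_m)\to h>\psi(x)$, then the vertical segment $\{x\}\times[\psi(x),h]$ lies in $\partial U$, which is impossible. So $\psi$ is continuous, and likewise $\varphi$.

\smallskip
\emph{Step 4: paths in $V$.}
Put $g:=(\varphi+\psi)/2$. For $x,y\in V$, project to $V$ the chosen path from $(x,g(x))$ to $(y,g(y))$. The result depends continuously on $x$ and $y$. If $D$ is the distance between the two lifted points, then the projected velocity is within $\eps D$ of $y-x$. Along the projected path, $\varphi$ and $\psi$ are continuous selections from finitely many $L(|y-x|+\eps D)$-Lipschitz functions on $[0,1]$, so they have the same Lipschitz constant. Therefore
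\[
D\le|y-x|+L(|y-x|+\eps D),
\]
and $D\le2(1+L)|y-x|$. So $V$ is $2(1+L)\eps$-convex.
\end{proof}

\begin{proof}[Proof of (2)$\Rightarrow$(3) in Theorem~\ref{thm:main}]
The unit vectors in $\R^k$ within angle $\theta$ of a given hyperplane make up a fraction $O_k(\theta)$ of the sphere. So, after an orthogonal change of coordinates, any $N$ hyperplanes are graphs of $L$-Lipschitz affine functions with $L=O_k(N)$.

Apply Lemma~\ref{lem:project} to all nonempty $U_\sigma$ at once. Their projections are unions of cells of one arrangement of at most $N^2$ hyperplanes in $\R^{d-1}$. Change coordinates in $\R^{d-1}$ and repeat. The product of the $d$ factors $2(1+L)$ is $O_d(N\cdot N^2\cdots N^{2^{d-1}})=O_d(N^{2^d})$. For a suitable $c_d$, the hypothesis of the lemma therefore holds at every stage. In the final coordinates, every nonempty $U_\sigma$ is a tower.
\end{proof}

\subsection{From towers to splitting systems}

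Given a realization, call a set $Q\subseteq\R^d$ \emph{dominated} if one of the codewords $c(x)$ with $x\in Q$ contains all the others. For an arrangement $\HH$, an \emph{$\HH$-polyhedron} is an intersection of closed half-spaces bounded by hyperplanes of $\HH$. A hyperplane \emph{cuts} $Q$ if $Q$ has points strictly on both sides of it. If no hyperplane of $\HH$ cuts a nonempty convex set $Q$, then the relative interior of $Q$ lies in a single cell.

\begin{lemma}\label{lem:polyhedra}
Fix a realization of $\CC$. Let $\QQ$ be a finite family of closed subsets of $\R^d$ that is closed under intersection and has a largest member $Q_0$, which contains every $U_i$. Suppose that for every nonempty $Q\in\QQ$:
\begin{enumerate}[(i)]
\item each $U_\sigma\cap Q$ is connected or empty, and
\item $Q$ is dominated or is the union of two smaller members of $\QQ$.
\end{enumerate}
Then $\CC$ has a splitting system.
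\end{lemma}

\begin{proof}
Identify two points of $Q_0$ if they have the same codeword and lie in the same members of $\QQ$. Let $P$ be the finite quotient, labeled by codewords, and let $\KK$ consist of $\emptyset$ and the images of the members. Only the crossing property needs proof. Let $Q=A\cup B$ as in (ii), let $a\in A$ and $b\in B$ lie in $K\in\QQ$, and suppose $\sigma:=c(a)\cap c(b)\ne\emptyset$. The connected set $U_\sigma\cap K\cap Q$ is covered by the closed sets $A$ and $B$ and meets both. So it meets $A\cap B$.
\end{proof}

\begin{proof}[Proof of (3)$\Rightarrow$(4) in Theorem~\ref{thm:main}]
Take a tower realization in $\R^d$, with arrangement $\HH_d$. Let $V_\sigma^k$ be the projection of $U_\sigma$ to the first $k$ coordinates. Given $\HH_{k+1}$, let $\HH_k$ be the arrangement in $\R^k$ consisting of the projections of its vertical hyperplanes and the hyperplanes $\{a=a'\}$, where the graphs of $a$ and $a'$ belong to $\HH_{k+1}$. Over a cell of $\HH_k$, all vertical lines meet the same cells of $\HH_{k+1}$ in the same order. Hence $V_\sigma^k$ is a union of cells of $\HH_k$, and on each of these cells the two functions that define $V_\sigma^{k+1}$ are affine.

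For $j\le k$, regard $\HH_j$ as an arrangement in $\R^k$. Let $\QQ_k$ consist of the sets $Q=Q'\times\R^{d-k}$, where $Q'\subseteq\R^k$ is an $(\HH_0\cup\dots\cup\HH_k)$-polyhedron such that $V_\sigma^k\cap Q'$ is convex for all $\sigma$. The family $\QQ:=\QQ_0\cup\dots\cup\QQ_d$ is finite and contains $\R^d$. For $j\le k$, the intersection of a member of $\QQ_j$ with a member of $\QQ_k$ lies in $\QQ_k$. Condition (i) of Lemma~\ref{lem:polyhedra} holds, because $U_\sigma\cap Q$ arises from the convex set $V_\sigma^k\cap Q'$ by repeatedly taking the region between two continuous functions.

For (ii), let $Q\in\QQ_k$ be nonempty, with $k$ as large as possible. If a hyperplane of $\HH_k$ cuts $Q'$, then the two closed halves give smaller members of $\QQ_k$. Otherwise the relative interior of $Q'$ lies in one cell $E$ of $\HH_k$.

Suppose in this case that $k<d$. If the open set $V_\sigma^k$ meets $Q'$, then it meets $E$ and so contains $E$. By continuity, the functions defining $V_\sigma^{k+1}$ are affine on $V_\sigma^k\cap Q'$. Thus $V_\sigma^{k+1}\cap(Q'\times\R)$ is convex for all $\sigma$, and $Q\in\QQ_{k+1}$, a contradiction. So $k=d$, and $c(x)$ is constant on the relative interior of $Q$. Since the $U_i$ are open, this codeword contains every other codeword occurring in $Q$. So $Q$ is dominated, and Lemma~\ref{lem:polyhedra} applies.
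\end{proof}

\begin{remark}\label{rmk:monotone}
If $\CC\subseteq\mathcal D\subseteq\Delta(\CC)$, then a splitting system for $\CC$ is also one for $\mathcal D$. So near convexity is preserved when non-maximal codewords are added.
\end{remark}

\section{Three families of nearly convex codes}\label{sec:families}

We recall two properties of the set $\mathcal L\subseteq\{+,0,-\}^E$ of covectors of an oriented matroid \cite{OM}. First, $\mathcal L$ is closed under composition, where $(X\circ Y)_e$ is $X_e$ if $X_e\ne0$ and is $Y_e$ otherwise. Second, if $X,Y\in\mathcal L$ and $X_e=-Y_e\neq0$, then some $Z\in\mathcal L$ has $Z_e=0$ and $Z_f=(X\circ Y)_f$ for every $f$ at which $X$ and $Y$ do not have opposite nonzero signs.

Write $X^+:=\{e\mid X_e=+\}$. Given $\tau,\tau_1,\dots,\tau_n\subseteq E$, put $\lambda(X):=\{i\mid\tau_i\subseteq X^+\}$. We say that the code
\[
\{\emptyset\}\cup\{\lambda(X)\mid X\in\mathcal L,\ \tau\subseteq X^+\}
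\]
\emph{lies below} the oriented matroid. Up to the empty codeword and neurons that never fire, this is the notion used in \cite{KLR}.

\begin{theorem}\label{thm:families}
A code $\CC$ is nearly convex in each of the following cases:
\begin{enumerate}[(1)]
\item $\CC$ is convex.
\item $\CC$ lies below an oriented matroid.
\item $\CC$ is the set of intersection patterns $\{i\mid x\in R_i\}$, $x\in\R^d$, of closed convex polytopes $R_1,\dots,R_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we find a splitting system and apply Theorem~\ref{thm:main}.

\smallskip
(1) Take a convex realization inside a cube $Q_0$. Condition (i) of Lemma~\ref{lem:polyhedra} holds for every polytope, so we need only arrange (ii).

First, every $k$-dimensional polytope $Q$ can be cut into dominated $k$-dimensional polytopes by finitely many successive bisections. Indeed, suppose $Q$ is not dominated, and let $\sigma\ne\sigma'$ be maximal among the codewords occurring in $Q$. The convex sets $U_\sigma\cap Q$ and $U_{\sigma'}\cap Q$ are disjoint, nonempty, and open in $Q$. So some affine function $h$, nonconstant on $Q$, is nonpositive on the first and nonnegative on the second. It takes both signs on $Q$, so by openness it has no zero on either set. Each of the halves $Q\cap\{h\le0\}$ and $Q\cap\{h\ge0\}$ then contains fewer codewords than $Q$, and we continue with the halves.

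Next we construct, by downward induction on $k$, a finite intersection-closed family of polytopes with largest member $Q_0$ in which (ii) holds for all members of dimension greater than $k$. The case $k=-1$ completes the proof. For $k=d$, take $\{Q_0\}$.

Given the family for $k\geq 0$, choose an arrangement $\HH$ such that all members are $\HH$-polyhedra. Add all $\HH$-polyhedra in $Q_0$ of dimension at most $k$. Each of those of dimension $k$ is either cut into two smaller ones by a hyperplane of $\HH$, or is the closure of a cell. Bisect each such closed $k$-cell as above, and add all the pieces, including the intermediate ones. Now (ii) holds in dimensions $k$ and higher. Finally, close the family under intersection. Two pieces are nested or meet in dimension less than $k$. An $\HH$-polyhedron meets a closed cell in a face, so it either contains a given piece or meets it in dimension less than $k$. Hence this last step adds only polytopes of dimension less than $k$, and we have the family for $k-1$.

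\smallskip
(2) Let $P:=\{X\in\mathcal L\mid\tau\subseteq X^+\}$. Let $\KK$ consist of $\emptyset$ and the subsets of $P$ defined by any number of conditions of the form $X_f\ge0$ or $X_f\le0$. Let $S\in\KK$ be nonempty. If no coordinate takes both signs on $S$, then the composition of all elements of $S$ lies in $S$ and has the largest label.

Otherwise, let $e$ take both signs, and let $A$ and $B$ be the parts of $S$ where this coordinate is $\ge0$ and $\le0$. Let $X\in A$ and $Y\in B$ lie in $K\in\KK$. If $X_e=0$ or $Y_e=0$, that covector is the required element of $A\cap B$. If not, take $Z$ from the second property above. Every condition ``$\ge0$'', ``$\le0$'', or ``$>0$'' on a coordinate that holds for both $X$ and $Y$ also holds for $Z$. So $Z\in K\cap A\cap B$ and $\lambda(Z)\supseteq\lambda(X)\cap\lambda(Y)$.

\smallskip
(3) Choose $\HH$ so that each $R_i$ is an $\HH$-polyhedron. Let $P$ be the set of cells, with $\lambda(E):=\{i\mid E\subseteq R_i\}$. Write $E\le E'$ if $E\subseteq\overline{E'}$. Two cells in a common closed cell have a join $E\vee E'$, which contains the midpoint of every segment from $E$ to $E'$. As the $R_i$ are closed and convex,
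\[
\lambda(E\vee E')=\lambda(E)\cap\lambda(E').
\]
Let $\KK$ consist of sets of two types: (I) the set of all cells in an $\HH$-polyhedron, and (II) a join-closed set of cells that lie in one closed cell. This family is closed under intersection, and an intersection involving a set of type II has type II.

If $S$ has type I and its polyhedron is cut by a hyperplane of $\HH$, let $A$ and $B$ be the two closed halves. For $K$ of type I, the crossing property follows by intersecting a segment from $a$ to $b$ with the hyperplane. A set $K$ of type II lies on one closed side of the hyperplane, so one of $a,b$ is already in $A\cap B$.

Every other nonempty $S\in\KK$ has type II. Let $E$ be a minimal cell of $S$. If it is the least cell, then $S$ is dominated. Otherwise $A:=S\setminus\{E\}$ and $B:=\{E'\in S\mid E'\ge E\}$ are proper subsets of type II that cover $S$. For the crossing property, take $p=b$ if $b\ne E$, and $p=a\vee E$ if $b=E$.
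\end{proof}

Part (2) applies to the non-convex codes that \cite{KLR} constructs from non-representable oriented matroids. So those codes fail to be convex only by an arbitrarily small amount.

\section{The obstruction to near convexity for tree-like codes}\label{sec:tree}

In this section we replace the search for a splitting system by a finite test, for a class of codes. For a missing intersection $\sigma$ of $\CC$, let $G_\sigma$ be the graph whose vertices are the codewords containing $\sigma$, with two codewords adjacent when one properly contains the other.

\begin{definition}\label{def:snarl}
A code is \emph{tree-like} if $G_\sigma$ is a tree for every missing intersection $\sigma$. For a tree-like code:
\begin{enumerate}
\item A maximal codeword $b$ lies \emph{between} maximal codewords $a$ and $a'$ if it is an interior vertex of the path from $a$ to $a'$ in some $G_\sigma$.
\item For sets $M'\subseteq M$ of maximal codewords, $M'$ is \emph{closed in $M$} if it contains every element of $M$ that lies between two elements of $M'$.
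\item A \emph{snarl} is a set $M$ of at least two maximal codewords that is not the union of two proper subsets closed in $M$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:treelike}
Every minimal code that satisfies the tree criterion is tree-like. So is every 3-sparse code with no local obstructions.
\end{proposition}

\begin{proof}
Let $\sigma$ be a missing intersection. Under the tree criterion, the intersections of maximal codewords that properly contain $\sigma$ correspond to the vertices and edges of the nerve. Those corresponding to edges are the intersections of the only two maximal codewords containing them. They have disconnected links and so are codewords. In a minimal code no other codewords contain $\sigma$. So $G_\sigma$ is the barycentric subdivision of the nerve.

In the 3-sparse case, the link of $\sigma$ is contractible and has at least two facets. So $|\sigma|=1$ and the link is a tree $T$. The union of $\sigma$ with an edge of $T$ is a maximal codeword. Its union with a non-leaf vertex of $T$ has a disconnected link, and so is a codeword. Hence $G_\sigma$ is the barycentric subdivision of $T$, possibly with some leaves removed.
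\end{proof}

\begin{theorem}[Characterization of nearly convex tree-like codes]\label{thm:tree}
For a tree-like code $\CC$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\CC$ is nearly convex.
\item For some $d$ and every $\eps>0$, $\CC$ has an $\eps$-convex realization in $\R^d$, not necessarily polyhedral.
\item $\CC$ has no snarl.
\end{enumerate}
\end{theorem}

The implication (1)$\Rightarrow$(2) is immediate. We prove the other two in turn.

\subsection{Codes without snarls are nearly convex}

\begin{proof}[Proof of (3)$\Rightarrow$(1) in Theorem~\ref{thm:tree}]
Let $P$ be the set of nonempty codewords that are intersections of one or more maximal codewords, each labeled by itself. For $M\subseteq P$, let ${\downarrow}M$ be the set of elements of $P$ contained in an element of $M$.

Since $G_\sigma$ has no triangles, each of its edges joins a maximal codeword to a non-maximal one. We claim that a vertex $\tau\notin P$ of $G_\sigma$ is a leaf. Otherwise $\tau$ lies in two maximal codewords $a$ and $a'$, and $\tau\subsetneq a\cap a'$. If $a\cap a'\in\CC$, we get a triangle. If not, then $G_{a\cap a'}$ contains a second path from $a$ to $a'$ in $G_\sigma$. Both are impossible, so the claim holds. In particular, $P\cap G_\sigma$ is connected.

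Let $\KK$ consist of the sets $S\subseteq P$ such that $S={\downarrow}S$ and each $S\cap G_\sigma$ is connected or empty. It contains $P$. It is closed under intersection, because an intersection of subtrees is a subtree or empty.

If $S=A\cup B$ with $S,A,B\in\KK$, then the crossing property is automatic. To see this, let $a\in A$ and $b\in B$ lie in $K\in\KK$, and suppose $\sigma:=a\cap b\ne\emptyset$. If $\sigma\in\CC$, then $\sigma\in K\cap A\cap B$. Otherwise $\sigma$ is a missing intersection, and the path from $a$ to $b$ in $G_\sigma$ lies in $K\cap S$. Some edge of this path joins a vertex of $A$ to a vertex of $B$. The smaller of these two vertices lies in $A\cap B$ and contains $\sigma$.

It remains to write each nonempty, non-dominated $S\in\KK$ as the union of two smaller members. Let $M$ be the set of maximal elements of $S$, so $|M|\ge2$.

Suppose first that some $\tau\in M$ is not a maximal codeword. If $\tau\in G_\sigma$, then no neighbor of $\tau$ is in $S$, so $S\cap G_\sigma=\{\tau\}$. Hence $S\setminus\{\tau\}\in\KK$. Also ${\downarrow}\{\tau\}\in\KK$, and these two smaller members cover $S$.

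Otherwise $M$ consists of maximal codewords. It is not a snarl, so $M=M_1\cup M_2$ with both parts proper and closed in $M$. Each vertex of ${\downarrow}M_i\cap G_\sigma$ is equal or adjacent to a vertex in $M_i$. The path in $G_\sigma$ between two vertices in $M_i$ lies in $S$. Its maximal codewords therefore lie in $M$, and hence in $M_i$, so the whole path lies in ${\downarrow}M_i$. Thus ${\downarrow}M_1$ and ${\downarrow}M_2$ are smaller members of $\KK$ that cover $S$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{A snarl obstructs near convexity}

We begin with an order-forcing argument of the kind used in \cite{LSW,order,wheels}.

\begin{lemma}\label{lem:between}
Let $b$ lie between $a$ and $a'$ in $G_\sigma$. In any realization, every path in $U_\sigma$ from $U_a$ to $U_{a'}$ meets $U_b$.
\end{lemma}

\begin{proof}
Let $O$ be the union of the sets $U_\tau$ with $\tau$ in the component of $a$ in $G_\sigma\setminus\{b\}$. Let $O'$ be the corresponding union over the other components. These open sets cover $U_\sigma\setminus U_b$, and the path starts in $O$ and ends in $O'$. If $x\in O\cap O'$, then $c(x)$ is equal or adjacent to vertices in two different components, so $c(x)=b$. Since the path is connected, it meets $U_b$.
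\end{proof}

\begin{proof}[Proof of (2)$\Rightarrow$(3) in Theorem~\ref{thm:tree}]
Assume (2), and suppose that $M$ is a snarl. Call a family $(K_b)_{b\in M}$ of nonempty closed sets in $\R^d$ a \emph{limit} if there are $\eps_m$-convex realizations $(U_i^m)$ of $\CC$, with $\eps_m\to0$, such that $\dist(\cdot,U_b^m)\to\dist(\cdot,K_b)$ locally uniformly for all $b\in M$. By the Arzel\`a--Ascoli theorem, a sequence of such realizations has a subsequence that defines a limit whenever the numbers $\dist(0,U_b^m)$ are bounded. Translation and dilation preserve $\eps$-convexity, so limits exist.

\smallskip
\emph{Step 1: the sets in a limit have a common point.}
As $\eps_m\to0$, chosen paths with convergent endpoints converge to segments. So each $K_b$ is convex. By Lemma~\ref{lem:between}, if $b$ lies between $a$ and $a'$, then every segment from $K_a$ to $K_{a'}$ meets $K_b$. Hence, for convex $W$, the set $\{b\mid K_b\cap W\ne\emptyset\}$ is closed in $M$. Since $M$ is a snarl, we obtain:
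\begin{itemize}
\item[$(*)$] If $W_1$ and $W_2$ are convex and every $K_b$ meets $W_1\cup W_2$, then one of $W_1,W_2$ meets every $K_b$.
\end{itemize}
Put $Z:=\bigcap_{b\in M}K_b$. We deduce:
\begin{itemize}
\item[$(**)$] A convex set $W$ that meets every $K_b$ also meets $Z$.
\end{itemize}
Indeed, we may shrink $W$ to a polytope. Bisecting repeatedly and applying $(*)$ gives nested polytopes, each meeting every $K_b$, whose diameters tend to $0$. Their common point lies in $Z$. In particular, $Z\ne\emptyset$.

\smallskip
\emph{Step 2: in some limit, no $K_b$ lies in $\aff Z$.}
Choose a limit that maximizes $\dim Z$ and, subject to this, the size of
\[
M^*:=\{b\in M\mid K_b\not\subseteq\aff Z\}.
\]
Suppose that some $a\in M$ is not in $M^*$. Take $z$ in the relative interior of $Z$, and take $x_m\in U_a^m$ with $x_m\to z$. Put $r_m:=\max_{b\in M}\dist(x_m,U_b^m)$. Then $r_m\to0$. Also $r_m>0$, because the open set $U_a^m$ is disjoint from $U_b^m$ for $b\ne a$. Along a subsequence, the realizations $(U_i^m-x_m)/r_m$ define a limit $(K_b')$, with nonempty intersection $Z'$. By the choice of $r_m$, we have $0\in K_a'$ and $0\notin Z'$.

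We claim that
\begin{equation}\label{eq:recession}
K_b'+t(y-z)\subseteq K_b'\qquad\text{for all $y\in K_b$ and $t\ge0$.}
\end{equation}
Let $x'\in K_b'$. Choose $x_m',y_m\in U_b^m$ with $(x_m'-x_m)/r_m\to x'$ and $y_m\to y$. Then $x_m'\to z$. At time $tr_m$, the chosen path from $x_m'$ to $y_m$ is within $\eps_mtr_m|y_m-x_m'|$ of $x_m'+tr_m(y_m-x_m')$. After rescaling, these points of $U_b^m$ converge to $x'+t(y-z)$. This proves \eqref{eq:recession}.

Let $H$ be the linear space parallel to $\aff Z$. As $z$ is in the relative interior of $Z$, \eqref{eq:recession} shows that every $K_b'$ is invariant under translation by $H$. So $Z'$ is too. Since $\dim Z'\le\dim Z$, the set $Z'$ is a translate of $H$. For $b\in M^*$, some $y\in K_b$ has $y-z\notin H$, so \eqref{eq:recession} gives $K_b'\not\subseteq Z'=\aff Z'$. Also $K_a'\not\subseteq Z'$. This contradicts the maximality of $|M^*|$. Hence $M^*=M$.

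\smallskip
\emph{Step 3: the contradiction.}
Choose $y_b\in K_b\setminus\aff Z$ for each $b\in M$. Choose an affine function $h$ that vanishes on $Z$ but at none of the $y_b$. By $(*)$, one of the open half-spaces $\{h>0\}$ and $\{h<0\}$ meets every $K_b$. By $(**)$ it meets $Z$, which is impossible.
\end{proof}

\subsection{Local obstructions suffice on five neurons, but not in general}

\begin{corollary}\label{cor:five}
A code on at most five neurons is nearly convex if and only if it has no local obstructions.
\end{corollary}

\begin{proof}
Necessity was noted after Definition~\ref{def:eps}. For sufficiency, Remark~\ref{rmk:monotone} lets us assume that the code is minimal. By \cite[Theorem 5.7 and its proof]{LSW}, it satisfies the tree criterion, and the link of each missing intersection is a path on four vertices. So the code is tree-like, and each missing intersection is a single neuron $v$. This neuron lies in exactly three maximal codewords $a,b,a'$. They have size three, $b$ lies between $a$ and $a'$, and
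\[
a\cap a'=\{v\},\qquad |a\cap b|=|b\cap a'|=2.
\]

Let $M$ be a set of at least two maximal codewords. If $M$ contains no such triple, then all of its subsets are closed in $M$. Otherwise let $a,b,a'\in M$ be the triple for $v$. The set $\{a,b,a'\}$ is closed in $M$. So is its complement, since two 3-sets that avoid $v$ share at least two neurons. If the complement is empty, we use the closed sets $\{a,b\}$ and $\{a'\}$ instead. In no case is $M$ a snarl, and Theorem~\ref{thm:tree} applies.
\end{proof}

\begin{theorem}\label{thm:snarl}
There is a code on 45 neurons, with 10 maximal codewords, that satisfies the tree criterion and has no local obstructions, but is not nearly convex. Moreover, for each $d$ there is an $\eps>0$ such that it has no $\eps$-convex realization in $\R^d$, polyhedral or not.
\end{theorem}

\begin{proof}
Take ten symbols $\ell_i$ and $r_i$, for $i\in\mathbb Z/5$. The neurons are the 25 pairs $\{\ell_i,r_j\}$ and the 20 triples
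\[
\{\ell_i,\ r_{i+j},\ \ell_j\}\quad\text{and}\quad\{r_i,\ \ell_{2(i+j)},\ r_j\}\qquad(i\ne j).
\]
For a symbol $v$, let $F_v$ be the set of neurons that contain $v$. Let $\CC$ consist of $\emptyset$ and all intersections of one or more of the $F_v$, except the singletons $\{t\}$ with $t$ a triple. The ten sets $F_v$ are the maximal codewords.

Let $t=\{u,v,u'\}$ be a triple, written in the order above. No other neuron contains both $u$ and $u'$, so $F_u\cap F_{u'}=\{t\}$. On the other hand, $\{u,v\}$ and $\{v,u'\}$ are neurons. So the missing intersections are these 20 singletons, each has a path as its nerve, and $G_{\{t\}}$ is the path
\[
F_u,\quad F_u\cap F_v,\quad F_v,\quad F_v\cap F_{u'},\quad F_{u'}.
\]
Thus $\CC$ satisfies the tree criterion, and so has no local obstructions \cite[Corollary 5.5]{LSW}. It is tree-like, and $F_v$ lies between $F_u$ and $F_{u'}$.

We show that the set of all ten maximal codewords, which we identify with the symbols, is a snarl. If two closed subsets cover it, then one of them, $M'$, contains three of the $\ell_i$. Every 3-subset of $\mathbb Z/5$ has the form $\{m-e,m,m+e\}$ for a unique $m$ and a nonzero $e$ that is unique up to sign. Write the three indices in this form. Then $M'$ contains the $r_j$ with $j\in\{2m-e,2m,2m+e\}$. Hence it contains the $\ell_i$ with $i\in\{3m-2e,3m,3m+2e\}$. Since $2e\ne\pm e$, this is a different 3-subset, so $M'$ contains four of the $\ell_i$. The pairwise sums of four distinct elements cover $\mathbb Z/5$. So $M'$ contains every $r_j$, and then every $\ell_i$. Theorem~\ref{thm:tree} completes the proof.
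\end{proof}

\section{Discussion}

We have shown that near convexity is a combinatorial property of a code. This separates the obstructions to convexity into two kinds. The one found in \cite{LSW}, and those arising from non-representable oriented matroids, disappear under an arbitrarily small loss of convexity. Local obstructions and snarls persist. Several questions remain.

First, can the polyhedral restriction be removed from Theorem~\ref{thm:main}? That is, if a code has $\eps$-convex realizations in a fixed $\R^d$ for all $\eps>0$, must it have a splitting system? We proved this for convex codes and for tree-like codes, but not in general.

Next, is there a computable bound on the size of a smallest splitting system? For tree-like codes, one element for each codeword is enough. A general bound would make near convexity decidable.

Finally, our construction uses one dimension for each splitting, and Lemma~\ref{lem:flatten} makes the sets very thin. Real place fields are low-dimensional and usually not thin. It would be useful to know which codes are nearly convex in the plane, and how much non-convexity a code such as that of Example~\ref{ex:LSW} requires when the aspect ratios of the fields are bounded.

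\end{document}
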